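\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode,algorithm}

\newcommand{\bs}{\boldsymbol}
\newcommand{\supp}{\mathrm{supp}}

\title{Deterministic monotone $k$-submodular maximization without linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Oshima proved that a nonnegative monotone $k$-submodular function on $n$ elements can be maximized within a factor $k/(2k-1)$ in deterministic polynomial time, with $\mathrm{O}(n^2k^2)$ value queries. His algorithm computes an extreme point of a linear program for every element, and these programs are feasible by the analysis of an earlier randomized algorithm. We give a short, self-contained proof of the same theorem that needs neither the programs nor that analysis. Each of the $k$ labels receives a quota of marginal gain, and the quotas are filled greedily. The number of arithmetic operations is then also $\mathrm{O}(n^2k^2)$.
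\end{abstract}

\section{Introduction}
Let $V$ be a set of $n$ elements. Submodularity of $f:2^V\to\mathbb{R}$ means that $f(A)+f(B)\ge f(A\cap B)+f(A\cup B)$ for all $A,B\subseteq V$. For maximizing a nonnegative submodular function given by a value oracle, the randomized Double Greedy algorithm \cite{bfns} has ratio $1/2$, which is optimal with polynomially many queries \cite{fmv}. Buchbinder and Feldman \cite{bf} reached the same ratio deterministically by storing a distribution of small support over partial solutions.

In the $k$-submodular setting, every chosen element also receives one of $k$ labels. A solution is a vector in $\{0,1,\dots,k\}^V$, where $0$ stands for ``not chosen''.

\begin{definition}\label{def}
A function $f:\{0,1,\dots,k\}^V\to\mathbb{R}$ is $k$-submodular if all $\bs{x},\bs{y}$ satisfy
\[ f(\bs{x})+f(\bs{y})\ge f(\bs{x}\sqcap\bs{y})+f(\bs{x}\sqcup\bs{y}). \]
The operations are commutative and act coordinatewise, with $i\sqcap i=i\sqcup i=i\sqcup0=i$ and $i\sqcap0=0$ for all $i$, and $i\sqcap l=i\sqcup l=0$ for distinct nonzero $i,l$.
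\end{definition}

For nonnegative monotone $k$-submodular functions, the greedy algorithm has ratio $1/2$ \cite{wz}. Iwata, Tanigawa, and Yoshida \cite{ity} obtained $\frac{k}{2k-1}$ with a randomized algorithm, extending one of Dobzinski and Schapira \cite{ds} for submodular welfare. Chen \cite{chen} recently showed that, for fixed $k\ge2$, any larger constant requires exponentially many queries. Oshima \cite{oshima} derandomized the algorithm of \cite{ity} by the method of \cite{bf}, and so proved the following.

\begin{theorem}[\cite{oshima}]\label{main}
A deterministic polynomial-time algorithm maximizes nonnegative monotone $k$-submodular functions within a factor $\frac{k}{2k-1}$, using $\mathrm{O}(n^2k^2)$ value oracle queries.
\end{theorem}

This paper gives a simpler proof. The proof in \cite{oshima}, which is the only earlier one we know, depends on an inequality from \cite{ity}, on the sparsity of extreme points, and on the polynomial-time solvability of linear programming. We replace all three by a greedy loop, whose correctness is a single chain of inequalities (Lemma~\ref{fill}).

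We keep the explicitly stored distribution of \cite{bf,oshima} and the standard comparison with hybrids of the current and the optimal solution \cite{bfns,wz,ity}. The greedy loop, and the first inequality in its analysis, come from fair division. They are the fractional bid-and-take rule of Wu, Zhang, and Zhou \cite{wzz}, which builds on \cite{llw}, in its version for goods \cite[Appendix B.2]{wuzhou}. Our contribution is the choice of quotas that turns the derandomization into such a division problem. Every fact we use is proved below.

\section{Preliminary}
Write $\bs{x}\preceq\bs{t}$ if $\bs{t}$ agrees with $\bs{x}$ wherever $\bs{x}$ is nonzero. The function $f$ is \emph{monotone} if $\bs{x}\preceq\bs{t}$ implies $f(\bs{x})\le f(\bs{t})$. From now on $f$ is nonnegative, monotone, and $k$-submodular. For $k=1$ the all-ones vector is optimal, so we assume $k\ge2$. Put
\[ c=1-\frac1k, \qquad (a)_+=\max\{a,0\}, \qquad V=\{e^{(1)},\dots,e^{(n)}\}. \]

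For $\bs{x}(e)=0$ and $i\in\{0,\dots,k\}$, let $\bs{x}_{e,i}$ be $\bs{x}$ with coordinate $e$ set to $i$, and let $\Delta_{e,i}f(\bs{x})=f(\bs{x}_{e,i})-f(\bs{x})$. Then
\begin{equation}\label{dr}
0\le\Delta_{e,i}f(\bs{t})\le\Delta_{e,i}f(\bs{x})\qquad(\bs{x}\preceq\bs{t},\ \bs{t}(e)=0).
\end{equation}
The first inequality is monotonicity. The second is Definition~\ref{def} for the pair $\bs{x}_{e,i},\bs{t}$, since $\bs{x}_{e,i}\sqcap\bs{t}=\bs{x}$ and $\bs{x}_{e,i}\sqcup\bs{t}=\bs{t}_{e,i}$.

\section{Existing algorithms}
This section is for comparison only. The proof does not use it.

\subsection{The randomized algorithm}
The algorithm of \cite{ity} visits the elements in order. Given the current solution $\bs{s}$, it assigns label $i$ to the next element $e$ with probability $p_{i,\bs{s}}$ proportional to $y_i(\bs{s})^{k-1}$, where $y_i(\bs{s})=\Delta_{e,i}f(\bs{s})$. Its analysis derives
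\begin{equation}\label{old}
(1-p_{l,\bs{s}})\,y_l(\bs{s})\le c\sum_{i=1}^k p_{i,\bs{s}}\,y_i(\bs{s})\qquad(l=1,\dots,k)
\end{equation}
from the weighted AM--GM inequality and H\"older's inequality. The left side bounds the expected loss when the optimal label is $l$, and the sum on the right is the expected gain.

\subsection{Derandomization by extreme points}
The algorithm of \cite{oshima} stores the distribution of $\bs{s}$ and imposes (\ref{old}) only in expectation. This gives a linear program in the variables $p_{i,\bs{s}}$, and the randomized rule shows that it is feasible. A linear programming algorithm finds an extreme point, and a count of tight constraints shows that the support grows by at most $k$.

\section{Deterministic algorithm}
Algorithm~\ref{alg} stores a probability distribution $w$ on solutions, as a list of the vectors of positive weight. For each element it computes the $k$ average marginal gains $Y_i$, a threshold $\lambda$, and \emph{quotas} $q_i=(Y_i-\lambda)_+$. It then moves weight until the gain $g_i$ collected by each label $i\in\{1,\dots,k\}$ equals $q_i$. We call $i$ \emph{open} while $g_i<q_i$. The purpose of the quotas is that each label forgoes at most $\lambda$ of its available gain $Y_i$, while all labels together collect $\lambda/c$.

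\begin{algorithm}[ht]
\caption{Greedy filling of quotas}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} A value oracle for $f$.
\State \textbf{Output:} A solution $\bs{z}\in\{0,1,\dots,k\}^V$.
\State Let $w$ put weight $1$ on $\bs{0}$.
\For{$e=e^{(1)},\dots,e^{(n)}$}
  \State $y_i(\bs{s})\gets\Delta_{e,i}f(\bs{s})\quad(\bs{s}\in\supp(w),\ 1\le i\le k)$.
  \State $Y_i\gets\sum_{\bs{s}}w(\bs{s})\,y_i(\bs{s})\quad(1\le i\le k)$.
  \State Let $\lambda\ge0$ solve $\lambda=c\sum_{i=1}^k(Y_i-\lambda)_+$.
  \State $q_i\gets(Y_i-\lambda)_+$ and $g_i\gets0\quad(1\le i\le k)$.
  \While{some label is open}
    \State Take the first $\bs{s}\in\supp(w)$ with $\bs{s}(e)=0$.
    \State Among the open labels, take the first $i$ maximizing $y_i(\bs{s})/Y_i$.
    \State Let $u$ be the largest number with $u\le w(\bs{s})$ and $g_i+u\,y_i(\bs{s})\le q_i$.
    \State Move weight $u$ from $\bs{s}$ to $\bs{s}_{e,i}$, and set $g_i\gets g_i+u\,y_i(\bs{s})$.
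  \EndWhile
\EndFor
\State \Return a vector $\bs{z}\in\supp(w)$ of largest value.
\end{algorithmic}
\end{algorithm}

When iteration $j$ starts, every stored vector vanishes on $e^{(j)},\dots,e^{(n)}$, so the marginal gains are defined. The function $\lambda-c\sum_i(Y_i-\lambda)_+$ is continuous and strictly increasing in $\lambda$, nonpositive at $0$, and nonnegative at $\max_iY_i$, so the threshold exists and is unique. An open label has $q_i>0$, and hence $Y_i=q_i+\lambda>0$. It remains to see that the loop never runs out of weight.

\begin{lemma}\label{fill}
As long as a label is open, some $\bs{s}\in\supp(w)$ has $\bs{s}(e)=0$.
\end{lemma}
\begin{proof}
Suppose that all the weight has been moved and that label $l$ is still open. Then $Q=\sum_iq_i$ and $\lambda=cQ$ are positive. Label $l$ was open throughout the iteration, so each move, say of weight $u$ from $\bs{s}$ to $\bs{s}_{e,i}$, satisfied $u\,y_l(\bs{s})/Y_l\le u\,y_i(\bs{s})/(q_i+\lambda)$. Summing over the moves gives the first inequality in
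\[
1\;\le\;\sum_{i=1}^k\frac{g_i}{q_i+\lambda}\;<\;\sum_{i=1}^k\frac{q_i}{q_i+\lambda}\;\le\;k\cdot\frac{Q/k}{Q/k+cQ}\;=\;1 .
\]
The second holds because $g_i\le q_i$ for all $i$ and $g_l<q_l$. The third is concavity of $x\mapsto x/(x+\lambda)$ on $x\ge0$. This is a contradiction. \qed
\end{proof}

By the choice of $u$, \emph{each move empties its source $\bs{s}$ or closes a label}. Sources receive no weight during the iteration. So an iteration that starts with $m$ vectors ends after at most $m+k$ moves, and then $g_i=q_i$ for all $i$.

\begin{theorem}\label{ratio}
The output $\bs{z}$ of Algorithm~\ref{alg} satisfies $f(\bs{z})\ge\frac{k}{2k-1}\max f$.
\end{theorem}
\begin{proof}
By monotonicity, $f$ has a maximizer $\bs{o}$ with no zero coordinate. Let $h_j(\bs{s})$ agree with $\bs{s}$ on $e^{(1)},\dots,e^{(j)}$ and with $\bs{o}$ elsewhere. Let $w_j$ be the distribution after $j$ iterations, and put
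\[ F_j=\mathbb{E}_{\bs{s}\sim w_j}[f(\bs{s})],\qquad H_j=\mathbb{E}_{\bs{s}\sim w_j}[f(h_j(\bs{s}))]. \]
Thus $F_0\ge0$, $H_0=f(\bs{o})$, and $H_n=F_n$.

Consider iteration $j$, with $e=e^{(j)}$ and $l=\bs{o}(e)$. All quotas are met exactly, so $F_j-F_{j-1}=\sum_iq_i=\lambda/c$. The weight of each $\bs{s}\in\supp(w_{j-1})$ ends up on the vectors $\bs{s}_{e,i}$ with $0\le i\le k$, where $i=0$ accounts for weight that was not moved. The vector $\bs{t}=h_j(\bs{s})$ satisfies $\bs{s}\preceq\bs{t}$ and $\bs{t}(e)=0$, and
\[ f(h_{j-1}(\bs{s}))-f(h_j(\bs{s}_{e,i}))=\Delta_{e,l}f(\bs{t})-\Delta_{e,i}f(\bs{t}). \]
This difference is zero for $i=l$, and is at most $y_l(\bs{s})$ for all other $i$, by (\ref{dr}). The weighted sum of $y_l(\bs{s})$ is $Y_l$, of which the weight that received label $l$ contributes $q_l$. Therefore
\[ H_{j-1}-H_j\;\le\;Y_l-q_l\;\le\;\lambda\;=\;c\,(F_j-F_{j-1}). \]
Summing over $j$ gives $f(\bs{o})-F_n\le cF_n$. Hence $f(\bs{z})\ge F_n\ge f(\bs{o})/(1+c)=\frac{k}{2k-1}f(\bs{o})$. \qed
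\end{proof}

The cost of the algorithm can be read off from the number of moves.

\begin{theorem}\label{cost}
Algorithm~\ref{alg} uses $\mathrm{O}(n^2k^2)$ value oracle queries and $\mathrm{O}(n^2k^2)$ arithmetic operations.
\end{theorem}
\begin{proof}
A move adds at most one vector to the support, and it also removes one unless it closes a label. So the support grows by at most $k$ per iteration, and every iteration starts with $m\le nk$ vectors. The $y_i(\bs{s})$ and $Y_i$ take $(k+1)m$ queries and $\mathrm{O}(km)$ operations. The equation for $\lambda$ is piecewise linear, so evaluating it at $0,Y_1,\dots,Y_k$ and interpolating solves it in $\mathrm{O}(k^2)$ operations. Each of the at most $m+k$ moves takes $\mathrm{O}(k)$ operations. Each of the $n$ iterations therefore costs $\mathrm{O}(nk^2)$. \qed
\end{proof}

For rational oracle values, the time is polynomial in the bit model too. Scaling $f$ does not affect the moves, so for this estimate we may clear denominators and assume that the queried values are integers in $[0,M]$, with $M\ge1$ of polynomial length. Follow a common denominator of the numbers $w(\bs{s}),Y_i,\lambda,q_i,g_i$, all of which lie in $[0,M]$. With $I=\{i\mid Y_i>\lambda\}$ we have
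\[ \lambda=\frac{(k-1)\sum_{i\in I}Y_i}{k+(k-1)|I|}, \]
so computing $\lambda$ multiplies the denominator by at most $k^2$. A move with $u=w(\bs{s})$ preserves it. Any other move has $u=(q_i-g_i)/y_i(\bs{s})$, multiplies it by at most $M$, and closes a label. The denominator thus never exceeds $(k^2M^k)^n$. Together with Theorems~\ref{ratio} and~\ref{cost}, this proves Theorem~\ref{main}.

\section{Conclusion}
One threshold and one greedy pass per element suffice for a deterministic $\frac{k}{2k-1}$-approximation. Oshima \cite{oshima} asked for a faster way to find his extreme points, noting that a greedy method is available for Double Greedy \cite{bf}. Algorithm~\ref{alg} makes the extreme points unnecessary, and its arithmetic cost obeys the same bound as its number of queries.

Two questions are not addressed here. One is whether a deterministic algorithm can attain the exact ratio with $\mathrm{O}(nk)$ queries, as the randomized one does. The other is whether quotas can be adapted to nonmonotone functions, for which the first inequality of (\ref{dr}) fails.

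\end{document}
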